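# Off-Policy Evaluation with Many Confounded Actions: An Approximation Scheme for the Sharp Rosenbaum Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Policies are often evaluated on logs of decisions that depended on unrecorded information. Rosenbaum's model, a classical way to limit such confounding, lets a hidden variable change the odds between any two actions by a factor of at most $\Gamma$. Existing bounds in this model choose a separate worst-case confounder for each action. The sharp bound for a general policy, where one confounder must serve all actions, is a non-convex problem and has remained open.

We determine its approximability. For every fixed $\Gamma>1$, we compute the sharp bound to within $\varepsilon$ using $2^{\mathrm{poly}(1/\varepsilon)}N$ operations, where $N$ is the input size. This holds for any number of actions, any bounded outcomes, and any policy or difference of policies. We also prove that no algorithm runs in time $\mathrm{poly}(N,1/\varepsilon)$ unless $\mathrm P=\mathrm{NP}$. The algorithm reads Rosenbaum's condition as a fairness constraint whose groups are the actions. It also yields policies with nearly the best guaranteed improvement over a baseline.

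## 1 Introduction

Records of past decisions are used to assess new policies in medicine, lending and recommendation. A physician, however, sees symptoms that never enter the record, and these affect both the treatment and the outcome. The value of a new policy then cannot be recovered from any amount of data. One can instead limit the influence of the hidden variable and report the extreme values consistent with the logs. These are the *sharp bounds*. A wider interval can lead to rejecting a policy that the data show to be safe.

In Rosenbaum's model [2], the hidden variable changes the odds between two actions by a factor of at most $\Gamma$. Yadlowsky et al. [3] found the sharp bound on the mean outcome of a single action. They showed that subtracting two such bounds is sharp under a symmetry assumption, and noted that it may not be otherwise. Namkoong et al. [4] extended the model to $K$ actions and randomized policies, again bounding each action separately.

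The worst cases for different actions need not be compatible, and Appendix A shows that this matters even when all actions look identical. These works therefore leave the following question open: *can one compute the sharp bound on the value of a general policy, or on the difference between two policies?*

We approach it through an idea from fair classification. Celis, Huang, Keswani and Vishnoi [1] study constraints $\min_i q_i/\max_i q_i\ge\tau$, where $q_i$ is a ratio measured on group $i$. Once the minimum is guessed, this non-convex constraint becomes a separate pair of linear constraints for each group. We call the guess an *anchor*. The number of guesses is exponential in the number of ratios, but independent of the number of groups.

Rosenbaum's condition has this form in two ways. In the usual reading, each pair of actions defines a ratio and the hidden states are the groups. This needs $\binom K2$ anchors. In the transposed reading, each pair of hidden states defines a ratio and *the actions are the groups*. We show that $O(\Gamma/\varepsilon^2)$ hidden states suffice, so the transposed reading needs a number of anchors that does not depend on $K$.

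We reduce the sharp bound to a family of anchored programs (Section 3.1) and approximately solve each in linear time (Section 3.2). This gives the approximation scheme (Section 3.3) and an algorithm for policy learning (Section 3.4). We then rule out a fully polynomial scheme for every $\Gamma>1$ (Section 3.5).

### 1.1 Related Work

The closest works are [3, 4], which Table 1 compares with ours. For two actions and a slightly weaker form of the model, Tan [8] writes the constraint as a window with an unknown endpoint and obtains sharp bounds. A similar endpoint appears in the analysis of bounded-range privacy mechanisms [10]. Both correspond to the usual reading above.

| Quantity | [3] | [4], horizon one | This paper |
|---|---|---|---|
| Mean of one action | sharp | sharp | sharp up to $\varepsilon$ |
| Difference of two actions | sharp under symmetry | valid | sharp up to $\varepsilon$ |
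| Randomized policy on $K$ actions | not treated | valid | sharp up to $\varepsilon$ |
| Difference of two such policies | not treated | valid | sharp up to $\varepsilon$ |

*Table 1: Bounds under Rosenbaum's model. For [4], differences are bounded by subtraction.*

A second line of work uses the marginal sensitivity model [5], which fixes the window in advance and so gives convex problems. Sharp bounds [6], sequential extensions [9] and robust policy improvement [7] are known for that model.

We use several standard tools besides the reduction of [1]. Sampling to obtain a solution of small support follows [11]. Trimming lists of partial solutions goes back to [12]. Solving a game by exponential weights against best responses is due to [13].

## 2 Background and Notation

There are $K\ge2$ actions with potential outcomes $Y_1,\dots,Y_K\in[0,1]$. The log records a context $X$, an action $A$ and the outcome $Y_A$. Given $X$ and a hidden variable $U$, the action is independent of the potential outcomes. The model of [2, 4] requires, for a given $\Gamma>1$ and all $x,a,b,u,v$, that
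$$\frac{\Pr[A=a\mid x,u]}{\Pr[A=b\mid x,u]}\le\Gamma\,\frac{\Pr[A=a\mid x,v]}{\Pr[A=b\mid x,v]}.$$

No constraint links different contexts. Over a countable set of contexts, all bounds and guarantees are thus averages of their per-context versions. We fix one context and drop it from the notation. The log then determines $e_a=\Pr[A=a]>0$ and the law $P_a$ of $Y_a$ given $A=a$.

Appending the potential outcomes to $U$ does not change the action probabilities, so we may treat them as functions of $U$. Writing $Q_a$ for the law of $U$ given $A=a$, Bayes' rule gives the following equivalent description.

**Definition 2.1 (Model).** A *model* for $(e,P)$ consists of probability measures $Q_1,\dots,Q_K$ on a space $\Omega$ and functions $Y_a:\Omega\to[0,1]$ such that:

1. $Y_a$ has law $P_a$ under $Q_a$;
2. the $Q_a$ have positive densities $r_a$ with respect to a common measure, and
$$r_a(u)\,r_b(v)\le\Gamma\, r_a(v)\,r_b(u)\qquad\text{for all }a,b,u,v.\tag{1}$$

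The law of $U$ is $\mu=\sum_b e_bQ_b$. The *mean vector* of the model is $M=(\mathbb E_\mu Y_a)_a$.

Given $c\in\mathbb R^K$ with $\|c\|_1\le1$, our goal is to compute
$$V(c)=\sup_{\text{models}}\ c\cdot M.\tag{$\Gamma$-Bound}$$
The sharp bounds on the value of a policy $\pi$ are $-V(-\pi)$ and $V(\pi)$. Two policies are compared by taking $c=(\pi-\pi_0)/2$. When $c_a<0$, replacing $(c_a,Y_a)$ by $(-c_a,1-Y_a)$ shifts the objective by a known constant. Hence we may assume $c\ge0$.

In algorithmic statements, all inputs are rational and each $P_a$ is a sorted finite list of atoms. We write $N\ge K$ for the total number of atoms.

Condition (1) depends neither on $e$ nor on the dominating measure. We take densities with respect to $\mu$ unless stated otherwise, so that $\sum_b e_br_b\equiv1$.

**Lemma 2.2.** *In every model, $Q_b\le\Gamma Q_a$, $r_a(u)\le\Gamma r_a(v)$, $r_a\le\Gamma$, and $\operatorname{Var}_\mu(r_a)\le(\Gamma-1)^2/(4\Gamma)$.*

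*Proof.* The ratio $r_b/r_a$ has $Q_a$-mean one and varies by a factor of at most $\Gamma$, which gives the first claim. Multiplying (1) by $e_b$ and summing over $b$ gives the second. So $r_a$ has $\mu$-mean one and lies in $[t,\Gamma t]$ for some $t\le1$. Its variance is at most $(\Gamma t-1)(1-t)\le(\Gamma-1)^2/(4\Gamma)$. ∎

We next define the simpler program used as a subroutine. For $\varepsilon\in(0,1]$, put
$$m=\lceil36\Gamma/\varepsilon^2\rceil,\qquad L=\lceil48\Gamma/\varepsilon\rceil .$$
By bisection, find a rational $w$ with $w^L\le\Gamma\le w^{L+1}$. A *row* is a vector $z\in\{0,\dots,L\}^m$. It encodes the distribution $q(z)$ on $[m]$ with $q(z)_i\propto w^{z_i}$.

**Definition 2.3 (Reward of a row).** For $q=q(z)$, let $v_a(q)$ be the maximum of $\frac1m\sum_i\mathbb E[Y\mid I=i]$ over all couplings of $I\sim q$ and $Y\sim P_a$.

Define
$$\varphi_q(p)=\max\Big\{\tfrac1m\textstyle\sum_is_i:\ s\in[0,1]^m,\ q\cdot s=p\Big\}.$$
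A maximizer fills the coordinates in increasing order of $q_i$. For any coupling, the vector $s_i=\Pr[Y>y\mid I=i]$ is feasible for $p=P_a(Y>y)$. The coupling that pairs larger outcomes with smaller $q_i$ gives a maximizer for every $y$ at once. Therefore
$$v_a(q)=\int_0^1\varphi_q\big(P_a(Y>y)\big)\,dy,\tag{2}$$
and $v_a(q)$ can be computed by merging two sorted lists. The slopes of $\varphi_q$ are $1/(mq_i)\in[1/\Gamma,\Gamma]$, so $\varphi_q(p)-p$ is $(\Gamma-1)$-Lipschitz.

**Definition 2.4 (Anchored program).** An *anchor vector* is $\ell=(\ell_{ij})_{1\le i<j\le m}$ with entries in $\{-L,\dots,L\}$. Its *menu* is
$$\mathcal R(\ell)=\{\text{rows } z:\ \ell_{ij}\le z_i-z_j\le\ell_{ij}+L\ \text{ for all } i<j\}.$$
The anchored program assigns a row from the menu to each action so as to maximize a *score*:
$$\max_{z_1,\dots,z_K\in\mathcal R(\ell)}\ \sum_ac_a\,v_a(q(z_a))-\Big\|\sum_ae_a\,q(z_a)-\tfrac1m\mathbf 1\Big\|_1.\tag{Box-Bound}$$

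No constraint of Box-Bound involves two actions. The actions interact only through one $m$-dimensional sum.

## 3 Theoretical Results

### 3.1 Reduction from $\Gamma$-Bound to Box-Bound

**Theorem 3.1 (Reduction).**

1. *From any feasible assignment of any Box-Bound program, one can construct a model whose value $c\cdot M$ is at least the score of the assignment.*
2. *For some anchor vector, Box-Bound has optimum at least $V(c)-\frac23\varepsilon(\Gamma-1)$.*

*Proof of part 1.* Write $q_a=q(z_a)$. Since the rows share a menu,
$$|(z_{ai}-z_{aj})-(z_{bi}-z_{bj})|\le L\qquad\text{for all }a,b,i,j.\tag{3}$$
Hence $q_{ai}q_{bj}\le w^Lq_{aj}q_{bi}\le\Gamma q_{aj}q_{bi}$.

Let $\Omega=[m]\times[0,1]^K$. Under $Q_b$, draw $I\sim q_b$. Given $I=i$, draw the $Y_a$ independently, each from its conditional law in an optimal coupling for $v_a(q_a)$. This second step does not depend on $b$, so (1) holds. Under $Q_a$, the outcome $Y_a$ has law $P_a$.

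Under $\mu$, the index $I$ has law $\sum_ae_aq_a$. The value of the model is the average of the numbers $\sum_ac_a\mathbb E[Y_a\mid I=i]\in[0,1]$ under this law. Their uniform average is $\sum_ac_av_a(q_a)$. The two averages differ by at most the penalty term of the score. ∎

We defer part 2 to Section 4.

### 3.2 Algorithm for Box-Bound

**Theorem 3.2 (Solving an anchored program).** *If $\mathcal R(\ell)\neq\emptyset$, an assignment whose score is within $\frac13\varepsilon(\Gamma-1)$ of the optimum can be found in $N\cdot2^{O(m\log L)}$ arithmetic operations.*

*Proof.* Make the actions the leaves of a binary tree by pairing nodes level by level, passing up any unpaired node. There are at most $3K/2^t$ nodes at height $t$.

An assignment to the set $J$ of actions below a node has a *reward* $\sum_{a\in J}c_av_a(q(z_a))$ and a *mixture*
$$\sum_{a\in J}e_aq(z_a)\Big/\sum_{a\in J}e_a\ \in\ \big[\tfrac1{\Gamma m},\tfrac\Gamma m\big]^m.$$
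Each leaf stores the whole menu. A node of height $t\ge1$ forms all combinations of the assignments stored at its children. It divides the cube above into $\lceil12t^2/\varepsilon\rceil^m$ equal subcubes and keeps a combination of highest reward from each. We return the best-scoring assignment stored at the root.

Since $\Gamma-1/\Gamma\le2(\Gamma-1)$, a subcube at height $t$ has $\ell_1$-diameter at most $\varepsilon(\Gamma-1)/(6t^2)$. A parent's mixture is a convex combination of its children's mixtures, with fixed coefficients. By induction on $t$, every assignment at a node is matched by a stored one that has no smaller reward and whose mixture is within
$$\sum_{t'\le t}\frac{\varepsilon(\Gamma-1)}{6t'^2}\le\frac{\varepsilon(\Gamma-1)}3$$
in $\ell_1$. Applying this to an optimal assignment proves the accuracy claim.

The leaves and their parents cost $N\cdot L^{O(m)}$ operations. The remaining nodes cost $K\sum_t2^{-t}(13t^2/\varepsilon)^{O(m)}=K(m/\varepsilon)^{O(m)}$. The bound follows since $m\le L^2$ and $1/\varepsilon\le L$. ∎

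### 3.3 Algorithm for $\Gamma$-Bound

> **Algorithm 1: An approximation scheme for $\Gamma$-Bound**
>
> **Input:** $e$, $P$, $c$, $\Gamma$ and $\varepsilon\in(0,1]$.
> **Output:** A model and its mean vector $M$.
>
> 1. For each anchor vector with a nonempty menu, solve Box-Bound by Theorem 3.2.
> 2. Select the assignment with the highest score.
> 3. Return the model constructed from it in Theorem 3.1.

**Theorem 3.3 (Approximating the sharp bound).** *Algorithm 1 is deterministic and uses*
$$N\cdot\exp\!\big(O(\Gamma^2\varepsilon^{-4}\log(2\Gamma/\varepsilon))\big)$$
*arithmetic operations. Its output matches $(e,P)$ exactly, satisfies (1) exactly, and has*
$$c\cdot M\ \le\ V(c)\ \le\ c\cdot M+\varepsilon(\Gamma-1).$$

*Proof.* There are $(2L+1)^{\binom m2}$ anchor vectors. Combine Theorems 3.1 and 3.2. ∎

Thus $c\cdot M+\varepsilon(\Gamma-1)$ is a valid bound, and the returned model certifies that it is nearly sharp. All numbers in the computation have bit length polynomial in $m$, $L$ and the input length. No lower bound on the propensities $e_a$ is needed.

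### 3.4 Algorithm for Policy Learning

Let $\pi_0$ be a baseline policy, or the zero vector if there is no baseline. The guaranteed improvement of a policy $\pi$ is
$$\mathrm{Gain}(\pi)=\inf_{\text{models}}(\pi-\pi_0)\cdot M.$$
Suppose we only have estimates $\hat e>0$ and $\hat P$, with each $\hat P_a$ finitely supported. The true $P_a$ may be arbitrary laws on $[0,1]$. Using total variation and Wasserstein distance, put
$$\kappa=d_{TV}(e,\hat e)+\Gamma\max_aW_1(P_a,\hat P_a).$$

**Theorem 3.4 (Quality of the learned policy).** *With $T=\lceil\ln K/(2\varepsilon^2)\rceil$ calls to Algorithm 1 on $(\hat e,\hat P)$, one can compute a policy $\bar\pi$ such that*
$$\mathrm{Gain}(\bar\pi)\ge\sup_\pi\mathrm{Gain}(\pi)-2\Gamma\varepsilon-4\kappa .$$

*Proof.* Let $\widehat{\mathrm{Gain}}$ denote the gain under the estimates. We first compare it with $\mathrm{Gain}$.

Take a model for $(e,P)$ and add independent randomness to $\Omega$, which leaves the densities unchanged. Use it to draw $\hat Y_a$ given $Y_a$ from an optimal coupling of $P_a$ and $\hat P_a$. The result is a model for $(\hat e,\hat P)$. By Lemma 2.2, $\mathbb E_{Q_b}|\hat Y_a-Y_a|\le\Gamma W_1(P_a,\hat P_a)$ for every $b$. So each coordinate of the mean vector moves by at most $\kappa$. The same construction works in the other direction, and $\|\pi-\pi_0\|_1\le2$. Hence $|\mathrm{Gain}-\widehat{\mathrm{Gain}}|\le2\kappa$.

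Now run exponential weights over the actions. In round $t$, with current policy $\pi_t$, call Algorithm 1 with $c=(\pi_0-\pi_t)/2$ and use its mean vector $M_t$ as the reward vector. By Theorem 3.3,
$$(\pi_t-\pi_0)\cdot M_t\le\widehat{\mathrm{Gain}}(\pi_t)+2\varepsilon(\Gamma-1).$$
For rewards in $[0,1]$, exponential weights with step size $\sqrt{8\ln K/T}$ has average regret at most $\sqrt{\ln K/(2T)}\le\varepsilon$ [14, Theorem 2.2].

Let $\bar\pi$ be the average of the $\pi_t$. Since $\widehat{\mathrm{Gain}}$ is concave, every policy $\pi$ satisfies
$$\widehat{\mathrm{Gain}}(\bar\pi)\ge\frac1T\sum_t(\pi-\pi_0)\cdot M_t-\varepsilon-2\varepsilon(\Gamma-1)\ge\widehat{\mathrm{Gain}}(\pi)-2\Gamma\varepsilon.$$
Passing back to $\mathrm{Gain}$ on both sides costs $4\kappa$. ∎

### 3.5 Hardness of $\Gamma$-Bound

**Theorem 3.5 (No fully polynomial scheme).** *Fix any rational $\Gamma>1$. It is NP-hard to approximate $V(\pi)$ to within a suitable inverse-polynomial additive error. This holds even when $\pi$ is a policy, each $P_a$ has at most three atoms, and all numbers are written in unary.*

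So, unless $\mathrm P=\mathrm{NP}$, there is neither an exact polynomial-time algorithm nor a scheme that is polynomial in $1/\varepsilon$. Under the Exponential Time Hypothesis, there is also a constant $\sigma>0$ for which time $2^{\varepsilon^{-\sigma}}\mathrm{poly}(N)$ is impossible. Indeed, a 3-SAT formula reduces to an instance with $1/\varepsilon$ polynomial in its number of variables. The form of the running time in Theorem 3.3 is therefore optimal up to the power of $1/\varepsilon$.

We prove Theorem 3.5 in Section 5.

## 4 Details of Section 3.1: Few Hidden States Suffice

We sample hidden states from an arbitrary model. Restricting to a sample and renormalizing each $Q_a$ preserves (1) exactly. All other errors need only be small on average over the actions, so no union bound over $K$ is required.

*Proof of Theorem 3.1, part 2.* Fix a model and draw $u_1,\dots,u_m$ independently from $\mu$. Define
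$$s_{ai}=\log_\Gamma\frac{r_a(u_i)}{\min_jr_a(u_j)}\in[0,1],\qquad z_{ai}=\lfloor(L-2)s_{ai}\rfloor,\qquad q_a=q(z_a).$$

**Feasibility.** By (1), $|s_{ai}-s_{aj}-s_{bi}+s_{bj}|\le1$. After scaling by $L-2$, rounding changes this expression by less than $2$, so (3) holds. All rows therefore lie in the menu with anchors $\ell_{ij}=\min_a(z_{ai}-z_{aj})$.

**Error of a row.** Let $Z_a=\frac1m\sum_ir_a(u_i)$ and $q^\circ_{ai}=r_a(u_i)/(mZ_a)$. Since $\log_\Gamma w\in[\frac1{L+1},\frac1L]$,
$$s_{ai}\ \ge\ z_{ai}\log_\Gamma w\ \ge\ \frac{(L-2)s_{ai}-1}{L+1}\ \ge\ s_{ai}-\frac4L.$$
As $q^\circ_{ai}\propto\Gamma^{s_{ai}}$, it follows that $q_{ai}\ge\Gamma^{-4/L}q^\circ_{ai}$. Hence
$$\|q_a-q_a^\circ\|_1\le2(1-\Gamma^{-4/L})\le8(\Gamma-1)/L.$$
Put $d_a=\sum_i|q_{ai}-r_a(u_i)/m|$. Then $d_a\le\|q_a-q_a^\circ\|_1+|1-Z_a|$, and Lemma 2.2 gives
$$\mathbb E\,d_a\le\bar d:=(\Gamma-1)\Big(\frac8L+\frac1{2\sqrt{\Gamma m}}\Big).$$

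**The penalty.** We have $\sum_ae_ar_a(u_i)=1$ for every $i$. So the penalty is at most $\sum_ae_ad_a$, whose expectation is at most $\bar d$.

**The reward.** Fix $a$ and $y$, and let $p=P_a(Y>y)$. Set
$$\chi_i=\mathbf 1[Y_a(u_i)>y],\qquad \tilde p=\frac1m\sum_ir_a(u_i)\chi_i,\qquad \hat p=q_a\cdot\chi .$$
Then $|\hat p-\tilde p|\le d_a$ and $\mathbb E\tilde p=p$. Since $\mathbb E_\mu r_a^2\le\Gamma$, we also have $\mathbb E|\tilde p-p|\le\sqrt{\Gamma/m}$.

The vector $\chi$ is feasible for $\varphi_{q_a}(\hat p)$. By the Lipschitz property,
$$\begin{aligned}
\varphi_{q_a}(p)-p&\ge\frac1m\sum_i\chi_i-\hat p-(\Gamma-1)|\hat p-p|\\
&\ge\frac1m\sum_i\chi_i-\tilde p-\Gamma d_a-(\Gamma-1)|\tilde p-p| .
\end{aligned}$$
Take expectations and integrate over $y$ using (2). This gives
$$\mathbb E\,v_a(q_a)\ge\mathbb E_\mu Y_a-\Gamma\bar d-(\Gamma-1)\sqrt{\Gamma/m}.$$

**Conclusion.** The expected score falls short of the value of the model by at most
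$$(\Gamma+1)\bar d+(\Gamma-1)\sqrt{\Gamma/m}\ \le\ (\Gamma-1)\Big(\frac{16\Gamma}L+2\sqrt{\Gamma/m}\Big)\ \le\ \tfrac23\varepsilon(\Gamma-1).$$
Some feasible assignment does at least as well as the expectation. There are finitely many assignments, so we may take the supremum over models. ∎

## 5 Details of Section 3.5: Reduction from Bin Packing

### 5.1 The Bound for One Pair of Actions

Let $\theta_a$ be the $\Gamma$-expectile of $P_a$, defined by
$$\Gamma\,\mathbb E_{P_a}(Y-\theta_a)_+=\mathbb E_{P_a}(\theta_a-Y)_+ .\tag{4}$$
In a model, put $R_{ab}=r_b/r_a$ and $D_{ab}=\sup R_{ab}\ge1$. By (1), $R_{ab}\in[D_{ab}/\Gamma,D_{ab}]$. Define the *deficit* $\Delta_{ab}=\theta_a-\mathbb E_{Q_b}Y_a$. The next lemma is the bound of [3] with its remainder made explicit.

**Lemma 5.1.** *In every model,*
$$\Delta_{ab}=\mathbb E_{Q_a}\big[(Y_a-\theta_a)_+(D_{ab}-R_{ab})+(\theta_a-Y_a)_+(R_{ab}-D_{ab}/\Gamma)\big]\ \ge0 .$$

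*Proof.* The terms containing $D_{ab}$ cancel by (4). What remains is $\mathbb E_{Q_a}[R_{ab}(\theta_a-Y_a)]=\Delta_{ab}$. ∎

We construct an instance in which a chosen set of deficits can be small only if the items can be packed.

### 5.2 Construction

Bin packing asks whether items of sizes $s_1,\dots,s_k\in\{1,\dots,B\}$ fit into $n$ bins of capacity $B$. It is NP-complete with all numbers in unary [15]. Put $\rho=1+1/(50B)$. After multiplying the sizes and the capacity by a constant depending on $\Gamma$, we may assume $\rho^8<\Gamma$. Set
$$\omega=\frac1{100nB^2},\qquad\eta=\frac1{4B},\qquad\xi=\frac{\omega}{100kB\Gamma^2},\qquad\zeta=\frac{\xi\,\omega\,(1-1/\rho)}{8\Gamma^3}.$$

Divide $[0,1]$ at points $0=\alpha_0<\alpha_1<\dots<\alpha_J=1$ as follows. The first $n$ intervals are *long*, each of length $(B+\frac14)\omega$, so that $\alpha_n\le1/(80B)$. The rest of $[0,1]$ is divided into $\lceil4\Gamma/\omega\rceil$ equal *short* intervals. Their common length lies between $\omega/(8\Gamma)$ and $\omega/(4\Gamma)$.

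There are $K=J+k$ actions, of three kinds.

- The *base action* $0$ has outcome $0$.
- For $1\le j<J$, the *post* $j$ has outcome $1$ with probability $\alpha_j/(\alpha_j+\Gamma(1-\alpha_j))$, and outcome $0$ otherwise.
- For each item, there is an *item action* $a$. It has outcome $0$ with probability $s_a\omega$, outcome $1$ with probability $\eta s_a\omega/\Gamma$, and outcome $\eta/(1+\eta)$ otherwise.

Substituting in (4) shows that $\theta_j=\alpha_j$ for posts and $\theta_a=\eta/(1+\eta)$ for items. Every outcome that differs from its action's expectile differs from it by at least $\omega/(8\Gamma)$.

Call an ordered pair $(a,b)$ *active* if $a$ is an item and $b\ne a$, or if $a$ is a post and $b=0$.

### 5.3 From a Packing to a Model

**Lemma 5.2.** *If the items can be packed, some model has $\Delta_{ab}=0$ for all active pairs.*

*Proof.* Let $\Omega=[0,1)$. Each action receives a position $t_a$. The Lebesgue density of $Q_a$ is $1/\nu_a$ on $[0,t_a)$ and $\Gamma/\nu_a$ on $[t_a,1)$, where $\nu_a=t_a+\Gamma(1-t_a)\le\Gamma$. The ratio of two such densities is either constant or takes two values with quotient $\Gamma$. So (1) holds.

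Set $t_0=0$ and $Y_0=0$, so that $Q_0$ is uniform. For post $j$, set $t_j=\alpha_j$ and $Y_j=\mathbf 1_{[0,\alpha_j)}$. Then $Y_j$ has law $P_j$ under $Q_j$, and $\Delta_{j0}=0$.

Give the items of bin $j$ disjoint subintervals of the $j$-th long interval, of lengths $(1+\eta)s_a\omega$. They fit because $(1+\eta)B=B+\frac14$. Place $t_a$ at distance $\eta s_a\omega$ from the left end of its subinterval. Define
$$Y_a=1\ \text{ on }\ [\,t_a-\eta s_a\omega\nu_a/\Gamma,\ t_a),\qquad Y_a=0\ \text{ on }\ [\,t_a,\ t_a+s_a\omega\nu_a/\Gamma),$$
and $Y_a=\theta_a$ elsewhere. Then $Y_a$ has law $P_a$ under $Q_a$.

Both displayed intervals lie in the subinterval of $a$, on which every other $Q_b$ has constant density. Their lengths are in the ratio $\eta:1$, and $(1-\theta_a)\eta=\theta_a$. Hence $\mathbb E_{Q_b}Y_a=\theta_a$ for all $b\ne a$. ∎

### 5.4 From a Model to a Packing

**Lemma 5.3.** *If the active deficits of some model sum to at most $\zeta$, the items can be packed.*

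*Proof.* Discard the null set on which some $Y_a$ lies outside the support of $P_a$. Call a point *bad* for an active pair $(a,b)$ if, at that point,

- $Y_a>\theta_a$ and $R_{ab}<D_{ab}/\rho$, or
- $Y_a<\theta_a$ and $R_{ab}>\rho D_{ab}/\Gamma$.

At a bad point, the integrand in Lemma 5.1 is at least $\omega(1-1/\rho)/(8\Gamma^2)$. Since $Q_0\le\Gamma Q_a$, the union of all bad sets has $Q_0$-measure at most
$$\frac{8\Gamma^3\zeta}{\omega(1-1/\rho)}=\xi .$$
Let $G$ be its complement. Put $T_a^+=G\cap\{Y_a>\theta_a\}$ and $T_a^-=G\cap\{Y_a<\theta_a\}$.

Let $\tau=\log_\Gamma\rho<\frac18$. Define the functions $x_{ab}=1+\log_\Gamma(R_{ab}/D_{ab})\in[0,1]$ and $x_a=x_{a0}$. For an active pair, $x_{ab}\ge1-\tau$ on $T_a^+$ and $x_{ab}\le\tau$ on $T_a^-$. Moreover, $x_a-x_b$ differs from $x_{ab}$ by a constant. For distinct actions $a,b\ne0$, we obtain three facts.

- **(A)** $x_a\ge1-\tau$ on $T_a^+$, and $x_a\le\tau$ on $T_a^-$.
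- **(B)** $x_a-x_b$ varies by at most $1$ over $\Omega$.
- **(C)** If $a$ is an item, $x_b$ varies by at most $2\tau$ over $T_a^+\cup T_a^-$. Indeed, $|x_a-x_{ab}|\le\tau$ on this set.

**Step 1: the posts divide $G$ into cells.** For a post $j$, the sets $T_j^+$ and $T_j^-$ partition $G$. Suppose two posts $i,j$ had points $u\in T_i^+\setminus T_j^+$ and $v\in T_j^+\setminus T_i^+$. By (A), $x_i-x_j$ would vary by at least $2-4\tau>1$, contradicting (B). So the sets $T_j^+$ form a chain.

We have $Q_0(Y_j=1)=\alpha_j-\Delta_{j0}$ and $\zeta\le\xi$, so $Q_0(T_j^+)\in[\alpha_j-2\xi,\alpha_j]$. Consecutive $\alpha_j$ differ by more than $2\xi$. The chain therefore increases with $j$.

Put $S_0=\emptyset$, $S_J=G$ and $S_j=T_j^+$ for $0<j<J$. The *cells* $C_j=S_j\setminus S_{j-1}$ partition $G$, and
$$Q_0(C_j)\le\alpha_j-\alpha_{j-1}+2\xi.\tag{5}$$

**Step 2: each item lies in one long cell.** Points in different cells are separated by some post $j$. By (A), their values of $x_j$ differ by at least $1-2\tau>2\tau$. So by (C), the set $T_a^-$ of an item lies in a single cell. Furthermore,
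$$Q_0(T_a^-)\ge\frac\omega\Gamma-\xi>\frac{\omega}{4\Gamma}+2\xi .$$
By (5), this cell is $C_j$ for some $j\le n$. Assign item $a$ to bin $j$.

**Step 3: the sets $T_a^-$ of different items are disjoint.** Suppose $v\in T_a^-\cap T_b^-$ for distinct items $a,b$. The sets $T_a^+$ and $T_b^+$ are nonempty, since each has $Q_0$-measure at least $\eta\omega/\Gamma^2-\xi>0$. Choose $u\in T_a^+$ and $u'\in T_b^+$.

By (A) and (C), $x_b(u)\le x_b(v)+2\tau\le3\tau$. Likewise $x_a(u')\le3\tau$. Then $x_a-x_b$ differs between $u$ and $u'$ by at least $2-8\tau>1$, contradicting (B).

**Step 4: no bin overflows.** Let $a$ be an item, $v\in T_a^-\subseteq S_n$ and $u\in G\setminus S_n$. For post $n$, (A) gives $x_n(v)-x_n(u)\ge1-2\tau$. By (B), $x_a(u)-x_a(v)\le2\tau$, which means
$$\frac{r_a(v)}{r_0(v)}\le\rho^2\,\frac{r_a(u)}{r_0(u)} .$$
Integrating over $u\in G\setminus S_n$ with respect to $Q_0$ yields
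$$\frac{r_a(v)}{r_0(v)}\le\frac{\rho^2}{1-\alpha_n-\xi}\le1+\frac1{10B}.$$
Consequently,
$$s_a\omega\le Q_a(T_a^-)+\Gamma\xi\le\Big(1+\frac1{10B}\Big)Q_0(T_a^-)+\Gamma\xi .$$
Sum over the items of one bin, apply Step 3 and (5), and divide by $\omega$. The total size in the bin is at most
$$\Big(1+\frac1{10B}\Big)(B+0.27)+0.01<B+1 .$$
The sizes are integers, so the total is at most $B$. ∎

### 5.5 Proof of Theorem 3.5

Let $\delta=\zeta/(4K^2)$. Set $e_b=\delta$ for $b\neq0$, and $e_0=1-(K-1)\delta\ge\frac12$. The policy $\pi$ gives probability $1/K$ to each item, $\delta/K$ to each post, and the remainder to the base action. Define
$$V^\circ=\sum_{(a,b)\text{ active}}\pi_ae_b\,\theta_a+\sum_{a\text{ item}}\pi_ae_a\,\mathbb E_{P_a}Y .$$

The value of a model is $\sum_{a,b}\pi_ae_b\,\mathbb E_{Q_b}Y_a$. The terms with $a=0$ vanish, because all the $Q_b$ have the same null sets. The only terms not yet accounted for have $a$ a post and $b\ne0$. Their sum $E$ lies in $[0,K\delta^2]$. Thus the value equals
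$$V^\circ-\sum_{(a,b)\text{ active}}\pi_ae_b\,\Delta_{ab}+E .$$

If a packing exists, Lemma 5.2 gives $V(\pi)\ge V^\circ$. Suppose none exists. Every active pair has $\pi_ae_b\ge\delta/(2K)$, so Lemmas 5.1 and 5.3 give
$$V(\pi)\le V^\circ-\frac{\delta\zeta}{2K}+K\delta^2=V^\circ-\frac{\delta\zeta}{4K}.$$
For fixed $\Gamma$, this gap is inverse polynomial in $n$, $k$ and $B$. The number of actions, and all numerators and denominators in the instance, are polynomially bounded. ∎

## 6 Conclusion and Discussion

For every fixed $\Gamma>1$, the sharp Rosenbaum bound has an approximation scheme whose operation count is linear in the input size. It has no fully polynomial scheme unless $\mathrm P=\mathrm{NP}$. The algorithm places the anchors of [1] on pairs of hidden states, which lets the number of actions grow freely.

These are complexity results. The constants in Algorithm 1 are too large for practical use, and we report no experiments. We have not determined the best power of $1/\varepsilon$ in the exponent. A multiplicative approximation of the confounding bias, which would suit rare outcomes, remains open. So does the case of randomized policies acting over several steps.

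## A Price of Bounding the Actions Separately

For $c\ge0$, the bound of [3, 4] is
$$\sum_ac_a\big(e_a\mathbb E_{P_a}Y+(1-e_a)\theta_a\big).$$
We compare it with the sharp bound on a family that can be solved exactly. The proof uses Landau's inequalities for tournament scores [16].

**Theorem A.1 (An exact solution).** *Let $e$ and $\pi$ be uniform. Let every $P_a$ give the outcome $j/K$ probability $\Gamma^{-j/K}/Z$ for $j=0,\dots,K-1$, where $Z=\sum_j\Gamma^{-j/K}$. Then $V(\pi)=\frac{K-1}{2K}$.*

*Proof.* For the lower bound, let $\Omega=\mathbb Z_K$, $Y_a(u)=((u-a)\bmod K)/K$ and $Q_a(u)=\Gamma^{-Y_a(u)}/Z$. For $a\ne b$, the difference $Y_a-Y_b$ takes two values at distance $1$, so (1) holds. The measure $\mu$ is uniform, and so $\mathbb E_\mu Y_a=\frac{K-1}{2K}$.

For the upper bound, take any model. Put $\gamma=\ln\Gamma$, $f_a=\ln r_a$ and $\bar f=\frac1K\sum_af_a$. Let $t_{ab}$ be the midpoint of the infimum and supremum of $f_a-f_b$. Then $g_{ab}=f_a-f_b-t_{ab}$ is antisymmetric in $(a,b)$, and $|g_{ab}|\le\gamma/2$. With $\bar t_a=\frac1K\sum_bt_{ab}$, define
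$$F_a=\frac1K\sum_bg_{ab}=f_a-\bar f-\bar t_a .$$
Both the $F_a$ and the $\bar t_a$ sum to zero. By antisymmetry, any $s$ of the $F_a$ sum to at most $\gamma s(K-s)/(2K)$. So at every point of $\Omega$, the vector $(F_a)_a$ is majorized by $\big(\gamma(\frac{K-1}{2K}-\frac jK)\big)_j$. Karamata's inequality gives
$$\frac1K\sum_a\exp(F_a)\le\Gamma^{(K-1)/(2K)}\,\frac ZK .$$
The $\mu$-expectation of the left side is $\frac1K\sum_a\mathbb E_{Q_a}\exp(-\bar f-\bar t_a)$. By Jensen's inequality,
$$-\mathbb E_\mu\bar f\le\gamma\,\frac{K-1}{2K}+\ln\frac ZK .$$
A second use of Jensen's inequality gives
$$\mathbb E_\mu[\gamma Y_a+f_a]\le\ln\mathbb E_{Q_a}\Gamma^{Y_a}=\ln\frac KZ .$$
Average this over $a$, add the previous inequality, and divide by $\gamma$. ∎

For $K=3$ and $\Gamma=8$, each action has observed mean $4/21$ and expectile $3/7$. The separate bound is $22/63$ for every policy, while the sharp bound for the uniform policy is $21/63$.

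Every deterministic policy does attain $22/63$. To see this for action $a$, let $Q_a$ be the product of the observed laws, and obtain both other measures by reweighting the event $\{Y_a=2/3\}$ by a factor of $8$. If outcomes are losses, randomizing among identical-looking actions is therefore strictly safer than choosing any one of them. Bounds computed action by action cannot detect this.
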